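# Query-Optimal Submodular Optimization under Noise: The Shape of the Noise Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone submodular maximization over $n$ elements with a cardinality constraint $r$, when every function value is multiplied by its own persistent random factor. Huang, Wang, Yang and Zhou obtained a $(1-1/e-O(\varepsilon))$-approximation for all $r\in\Omega(1/\varepsilon)$. For fixed $\varepsilon$, they use $\tilde O(r^3n^{3/2})$ queries if $r\in O(n^{1/3})$ and $O(n^6)$ queries otherwise. We obtain the same guarantee with a number of queries that is optimal up to logarithmic factors. The standard class of noise distributions consists of three types, and their worst-case query complexities differ: they are $\tilde\Theta(n)$, $\tilde\Theta(n\sqrt r)$ and $\tilde\Theta(nr)$. In particular, uniform noise has complexity $\tilde\Theta(n\sqrt r)$. The algorithm estimates all marginal values at once from maxima of noisy values. The $n\sqrt r$ lower bound compresses noisy queries into a protocol for set disjointness.

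## 1 Introduction

Placing a few sensors, choosing a few features and seeding a campaign in a social network are instances of one problem: maximize a monotone submodular function $f$ over the subsets of size at most $r$ of an $n$-element set. With exact values, the greedy algorithm attains the ratio $1-1/e$ in $nr$ queries [15], and polynomially many queries cannot do better [14]. For the ratio $1-1/e-\varepsilon$, nearly linearly many queries are sufficient [3, 13] and necessary [17].

Exact values are often unavailable. In the model of Hassidim and Singer [9], a query $S$ returns $\tilde f(S)=\xi_Sf(S)$, where the multipliers are i.i.d. and drawn once. Repeating a query therefore reveals nothing new. The ratio $1-1/e-\varepsilon$ remains attainable [9, 10], but for small $r$ these algorithms make $n^{\Omega(1/\varepsilon)}$ queries.

Huang, Wang, Yang and Zhou [12] reduced the cost to $\mathrm{Poly}(n,1/\varepsilon)$ for every $r\in\Omega(1/\varepsilon)$. Their bounds are $\tilde O(r^3n^{3/2}/\varepsilon)$ for $r\in O(n^{1/3})$ and $O(n^6/\varepsilon)$ for larger $r$. Two questions remain.

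- These bounds are far above the noiseless one. How many queries does persistent noise really cost?
- They are the same for all admissible noise distributions. Are some distributions cheaper than others?

We answer both, up to factors polynomial in $\log n$ and $1/\varepsilon$.

### 1.1 Our contributions

We keep the noise class of [9, 10, 12]. It has three types (Definition 2.2), and we attach an exponent $\alpha$ to each.

| Type | Example | $\alpha$ | Upper bound (fixed $\varepsilon$) | Lower bound for the example |
|---|---|---|---|---|
| A: atom at the supremum | two-point | $0$ | $\tilde O(n)$ | $\Omega(n/\log n)$ |
| B: positive density at the supremum | uniform | $1/2$ | $\tilde O(n\sqrt r)$ | $\Omega(n\sqrt r/\log^{3/2}n)$ |
| C: unbounded | exponential | $1$ | $\tilde O(nr)$ | $\Omega(nr)$ |

**Theorem 1.1 (Informal, see Theorems 4.1 and 4.3).** *Fix a noise distribution in the class and $\varepsilon>0$. For all large $n$ and every $r\ge20/\varepsilon$, a $(1-1/e-O(\varepsilon))$-approximation can be found with probability $1-n^{-\Omega(\varepsilon)}$ using*
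$$n\,r^{\alpha}\cdot\mathrm{Poly}(\log n,1/\varepsilon)$$
*noisy queries.*

The ratio and the range of $r$ are those of the main theorem of [12]. For fixed $\varepsilon$, the query bound is smaller by a polynomial factor for every $r$ and every distribution in the class. For small $r$, the failure probability also improves on the $O(1/\log n)$ of [12].

**Theorem 1.2 (Informal, see Theorem 5.1).** *Each of the three exponents is optimal for its type, for all $r$ up to a constant fraction of $n$. This holds for every constant approximation ratio, even if the algorithm knows the distribution and may query infeasible sets.*

**The algorithm.** A typical marginal value is about $\mathrm{OPT}/r$, and measuring these values one by one is expensive. We instead add nearly $r$ random elements to the current set and correlate the observed value with the presence of each element. Once all marginals are about $\mathrm{OPT}/r$, this experiment has an intrinsic fluctuation of about $\mathrm{OPT}/\sqrt r$. So $\tilde O(n)$ observations of relative precision $1/\sqrt r$ estimate all $n$ marginals.

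For bounded noise, we obtain one such observation as the *maximum* of $\tilde O(r^\alpha)$ noisy values of nearby sets. The expectation of this maximum need not be submodular. The key fact is that its marginals lie between those of two nearly equal submodular functions (Lemma 4.5). This suffices for a filtering algorithm with polylogarithmically many rounds (Theorem 3.2).

**The lower bound.** The main case is type B. Several players share the objective and maintain a public prediction of it. After few corrections, the prediction has relative error $\tilde O(1/\sqrt r)$ on every query. A noisy answer can then be sampled without communication, except with probability $\tilde O(1/\sqrt r)$. A fast algorithm would thus give an impossibly short protocol for set disjointness.

### 1.2 Related work

Bhawalkar, Cai, Feng, Liaw and Lin [6] give a general reduction for persistent noise that covers matroids and non-monotone functions. For a cardinality constraint it uses $\tilde O(rn^6/\varepsilon^2)$ queries. The algorithm of [9] is already nearly linear when $r$ lies between the orders $\varepsilon^{-2}\log\log n$ and $\log n$. Noise that is redrawn at every query is studied in [7, 18], and adversarial errors in [1, 11].

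Several of our ingredients are borrowed.

- Smoothing over subsets of a reserved set comes from [9], and smoothing by deletion appears in [12].
- Section 4.1 combines the greedy algorithm with the random padding and the final $\tilde f$-maximization step of [10, 12].
- Section 3 adapts decreasing thresholds [3] and the sample-and-filter method of parallel algorithms [4, 8].
- Estimating all partial derivatives from common random perturbations is classical; see [19].
- The noiseless $\tilde\Omega(n)$ bound, and the use of communication complexity to prove it, are due to Peng and Rubinstein [17]. Their result already gives the type A lower bound up to logarithms.
- The other two lower bounds use the perceptron potential argument [16] and a change of measure familiar from bandits [2].

## 2 The model

Let $|N|=n$. For any set function $F$, write $S+e=S\cup\{e\}$ and $F(e\mid S)=F(S+e)-F(S)$. The function is *monotone* if these marginals are nonnegative, and *submodular* if $F(e\mid S)\ge F(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. The objective $f$ is monotone and submodular with $f(\varnothing)=0$. Let $\mathrm{OPT}=\max_{|S|\le r}f(S)>0$.

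**Definition 2.1 (Noisy value oracle [9]).** Given a distribution $\mathcal D$ on $[0,\infty)$, draw $\xi_S\sim\mathcal D$ independently for all $S\subseteq N$. The oracle answers a query $S$ with $\tilde f(S)=\xi_Sf(S)$.

**Definition 2.2 (Generalized exponential tails [9, 10]).** The distribution $\mathcal D$ does not depend on $n$ and has one of the following types.

- **A.** Its support has a finite supremum $b>0$, and $b$ is an atom.
- **B.** Its support has a finite supremum $b>0$, and its density is continuous and positive at $b$.
- **C.** For large $x$ its density is $e^{-s(x)}$. Here $s$ is a finite linear combination of powers of $x$ with leading term $c_0x^\gamma$, where $c_0>0$ and $\gamma\ge1$.

We put $\alpha=0,\frac12,1$ in the three cases, respectively.

**Problem 2.3.** Given $\tilde f$ and $r$, find a set $S$ with $|S|\le r$ that maximizes $f(S)$.

Throughout, $\varepsilon\in(0,1/20)$. Constants, including those used by the algorithms, may depend on $\mathcal D$. We need two elementary tools.

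**Fact 2.4 (Median of means).** *Given independent copies of a random variable of variance at most $\sigma^2$, take the median of $O(\log(1/\delta))$ averages, each over at least $4\sigma^2/a^2$ copies. It is within $a$ of the mean with probability at least $1-\delta$.*

A *resampling oracle* draws a new multiplier at every query.

**Lemma 2.5 (Fresh noise).** *Suppose an algorithm makes at most $Q$ queries and, conditioned on the past, each query equals any given set with probability at most $\pi$. Then its runs with the noisy oracle and with the resampling oracle can be coupled to agree with probability at least $1-Q^2\pi$.*

*Proof.* Draw each multiplier when it is first needed. The runs agree until some set is queried twice. Each of the fewer than $Q^2$ pairs of queries coincides with probability at most $\pi$. ∎

## 3 Threshold filtering with approximate oracles to marginals

This section gives the framework that we use for large $r$. Assume
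$$r\ge C\varepsilon^{-4}\ln^3n \tag{1}$$
for a sufficiently large constant $C$. Reserve an arbitrary set $B$ of $\lfloor\varepsilon r\rfloor$ elements. Put $N'=N\setminus B$ and $\varphi(S)=f(S\cup B)$ for $S\subseteq N'$. Let
$$m=\Big\lfloor\frac{\varepsilon^3r}{50\ln^2n}\Big\rfloor,\qquad k=\Big\lceil\frac{4\ln n}{\varepsilon}\Big\rceil,\qquad p=\frac mn .$$
By (1), $\varepsilon m\ge9\ln n$. A *probe* is a random set $A\subseteq N'$ that contains each element independently with probability $p$.

**Definition 3.1 (Marginal estimator).** A pair $(S,\theta)$ with $S\subseteq N'$ is *regular* if $|S\cup B|\le r$, $\theta\ge\mathrm{OPT}/(3r)$, and $\varphi(e\mid S)\le\theta$ for all $e\in N'$.

A *marginal estimator* receives $S$ and returns numbers $(\hat c_e)_{e\in N'}$, using independent randomness in each call. We require a fixed nonnegative monotone submodular function $\psi$, with $\varphi-\varepsilon\mathrm{OPT}\le\psi\le\varphi$, for which the following holds. For every regular pair, with probability at least $1-n^{-3}$,
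$$(1-\varepsilon)\,\mathbb E_A\,\varphi(e\mid S\cup A)-\varepsilon\theta\ \le\ \hat c_e\ \le\ \psi(e\mid S)+\varepsilon\theta\qquad\text{for all }e\in N'. \tag{2}$$

**Algorithm 1: Threshold filtering.** The input is a marginal estimator and a number $\theta_0$. Start with $S=\varnothing$ and $\theta=\theta_0$, and repeat the following *level*.

1. Set $X\leftarrow N'$.
2. While $X\ne\varnothing$, perform a *round*:
   - add to $S$ a block of $m$ independent uniform draws from $X$;
   - call the estimator at the new $S$;
   - set $X\leftarrow\{e\in X:\hat c_e\ge(1-4\varepsilon)\theta\}$.
3. Add $k$ independent probes to $S$, and set $\theta\leftarrow(1-\varepsilon)\theta$.

A block costs $m$, and Step 3 costs the sum of the probe sizes. As soon as an addition would raise the total cost above $r-|B|$, omit it and return $S\cup B$.

**Theorem 3.2 (Performance of threshold filtering).** *Algorithm 1 returns a feasible set after at most $r/m$ calls to the estimator. If $f(N)\le\theta_0\le3f(N)$, this set has value at least $(1-1/e-11\varepsilon)\mathrm{OPT}$ with probability $1-O(n^{-2})$.*

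Call a level *regular* if $(S,\theta)$ is regular at its start. By submodularity, the pair stays regular in all its rounds. Call a round *productive* if it keeps at least a $1-\varepsilon$ fraction of $X$.

**Lemma 3.3 (The threshold decreases).** *Suppose a regular level reaches Step 3 and (2) held in all its rounds. With probability at least $1-2n^{-3}$, the probes have total size at most $2km$, and adding them makes $\varphi(e\mid S)\le(1-\varepsilon)\theta$ for every $e\in N'$.*

*Proof.* Every $e$ was discarded in some round. At that moment, (2) gave
$$\mathbb E_A\,\varphi(e\mid S\cup A)\le\frac{1-3\varepsilon}{1-\varepsilon}\,\theta\le(1-\varepsilon)^2\theta .$$
This persists as $S$ grows. By Markov's inequality, one probe leaves the marginal of $e$ above $(1-\varepsilon)\theta$ with probability at most $1-\varepsilon$. By submodularity and independence, the union of $k$ probes does so with probability at most $(1-\varepsilon)^k\le n^{-4}$. Take a union bound over $e$. By the Chernoff bound, the total size exceeds $2km$ with probability at most $e^{-km/3}\le n^{-3}$. ∎

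**Lemma 3.4 (Gain of a productive round).** *In a round of a regular level, the following holds with probability at least $1-n^{-3}$: if (2) holds and the round is productive, then its block increases $\psi$ by at least $(1-7\varepsilon)m\theta$.*

*Proof.* Reveal the $m$ draws one at a time. Call $e\in X$ *good* while its $\psi$-marginal to the current set is at least $(1-5\varepsilon)\theta$. Let $I_i$ indicate that at least $(1-\varepsilon)|X|$ elements are good before draw $i$, but the element drawn is not. Given the past, $I_i=1$ with probability at most $\varepsilon$. Hence $\sum_iI_i\le2\varepsilon m$, except with probability $e^{-\varepsilon m/3}\le n^{-3}$.

Under (2), every element kept by the filter is good after the block. By submodularity of $\psi$, it was good throughout. So in a productive round at least $(1-2\varepsilon)m$ draws were good, and the gain is at least $(1-2\varepsilon)(1-5\varepsilon)m\theta$. ∎

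*Proof of Theorem 3.2.*

**Query complexity.** The cost rule ensures feasibility. Every call is preceded by a block of cost $m$, and every completed level contains a call. So the algorithm halts after at most $r/m$ calls.

**Approximation ratio and success probability.** There are $O(n)$ rounds and levels. Thus, with probability $1-O(n^{-2})$, inequality (2) and the conclusions of both lemmas hold throughout all regular levels. Assume this event.

The first level is regular since $\theta_0\ge f(N)$. By Lemma 3.3, the level after a regular level starts with all $\varphi$-marginals at most its threshold $\theta$. Whenever all marginals are at most $\theta$, submodularity gives
$$\mathrm{OPT}\le\varphi(S)+r\theta. \tag{3}$$
If some level is not regular, the first such level therefore has $\theta<\mathrm{OPT}/(3r)$. Then (3) gives $\varphi(S)\ge\frac23\mathrm{OPT}$, and we are done. So assume that all levels are regular.

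Since $\theta_0\le3n\,\mathrm{OPT}$, there are at most $1+\varepsilon^{-1}\ln(9nr)\le3\varepsilon^{-1}\ln n$ levels. An unproductive round shrinks $X$ by a factor $1-\varepsilon$, so each level has at most $k$ such rounds. Probes and unproductive rounds together cost at most
$$3\varepsilon^{-1}\ln n\cdot3km\le45\,\varepsilon^{-2}m\ln^2n\le\varepsilon r .$$
The budget left unused is at most $2km\le\varepsilon r$, and $|B|\le\varepsilon r$. Hence at least $(1-3\varepsilon)r/m$ rounds are productive.

Let $G=(1-\varepsilon)\mathrm{OPT}-\psi(S)$. Initially $G\le\mathrm{OPT}$, and $G$ never increases. By (3), $G\le\mathrm{OPT}-\varphi(S)\le r\theta$. By Lemma 3.4, a productive round replaces $G$ by at most $(1-(1-7\varepsilon)m/r)G$. At the end,
$$G\le e^{-(1-7\varepsilon)(1-3\varepsilon)}\mathrm{OPT}\le(1/e+10\varepsilon)\mathrm{OPT}.$$
The theorem follows from $f(S\cup B)\ge\psi(S)$. ∎

## 4 Our algorithms and main theorems for cardinality constraints

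We use Theorem 4.3 when (1) holds. Otherwise $r^3\le\mathrm{Poly}(\log n,1/\varepsilon)$, and $r\le\sqrt n$ for large $n$, so we use Theorem 4.1. Together they prove Theorem 1.1.

### 4.1 Algorithmic results for small cardinalities

**Theorem 4.1.** *Let $n\ge n_0(\varepsilon,\mathcal D)$ and $20/\varepsilon\le r\le\sqrt n$. Algorithm 2 makes $O(nr^3\varepsilon^{-2}\log n)$ queries and returns a $(1-1/e-5\varepsilon)$-approximation for Problem 2.3 with probability $1-O(n^{-\varepsilon/4})$.*

#### 4.1.1 Notation and facts for Theorem 4.1

A *padding* $P$ is the set formed by 20 independent uniform draws from $N$. The surrogate $h(S)=\mathbb E f(S\cup P)$ is monotone and submodular, and $h\ge f$.

**Lemma 4.2 (Large multipliers are nearly equal).** *For $n\ge n_0(\varepsilon,\mathcal D)$ there is $x>0$ with*
$$\mathbb P[\xi>x]\ge n^{-1+\varepsilon/4}\qquad\text{and}\qquad\mathbb P[\xi>(1+\varepsilon)x]\le n^{-1-\varepsilon/4}.$$

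*Proof.* For types A and B, take $x=b/(1+\varepsilon)$. For type C, integrating the density gives $-\ln\mathbb P[\xi>x]=(1+o(1))c_0x^\gamma$ as $x\to\infty$. Choose $x$ with $c_0x^\gamma=(1-\varepsilon/3)\ln n$, and use $(1+\varepsilon)^\gamma(1-\varepsilon/3)\ge1+\varepsilon/3$. ∎

#### 4.1.2 Algorithm for Theorem 4.1

**Algorithm 2: Padded greedy.**

1. Start with $S=\varnothing$ and repeat $r-20$ times:
   - for each $e\in N$, estimate $h(S+e)$ by the median of means of $\Theta(r^2\varepsilon^{-2}\log n)$ values $\tilde f((S+e)\cup P)$, each with a new padding;
   - add the element with the largest estimate.
2. Draw paddings $P_1,\dots,P_n$, and return the set $S\cup P_j$ of largest noisy value.

#### 4.1.3 Proof of Theorem 4.1

**Query complexity.** The stated bound is immediate. It is at most $n^4$ for large $n$, since $1/\varepsilon\le r\le\sqrt n$. Every query has size at most $r$, and it can equal a given set only if its padding lies inside that set. This has probability at most $(r/n)^{20}\le n^{-10}$. By Lemma 2.5, we may use the resampling oracle at a cost of $n^{-2}$ in probability.

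**Approximation ratio and success probability.** Rescaling $f$ and $\xi$ by reciprocal factors does not change the oracle, so assume $\mathbb E\xi=1$. Each sample in Step 1 is unbiased and has variance $O(\mathrm{OPT}^2)$. By Fact 2.4, all estimates are within $\varepsilon\mathrm{OPT}/r$ with probability $1-n^{-2}$.

Some element always has $h(e\mid S)\ge(\mathrm{OPT}-h(S))/r$. Hence each step gains at least $((1-2\varepsilon)\mathrm{OPT}-h(S))/r$. After $r-20\ge(1-\varepsilon)r$ steps,
$$h(S)\ge(1-2\varepsilon)(1-e^{-(1-\varepsilon)})\mathrm{OPT}\ge(1-1/e-3\varepsilon)\mathrm{OPT}.$$

Put $a=h(S)-\varepsilon\mathrm{OPT}>0$. Since $f(S\cup P)\le\mathrm{OPT}$, we have $h(S)\le a+\mathrm{OPT}\cdot\mathbb P[f(S\cup P)\ge a]$. So each candidate in Step 2 has value at least $a$ with probability at least $\varepsilon$.

Take $x$ from Lemma 4.2. Except with probability $\exp(-\varepsilon n^{\varepsilon/4})+n^{-\varepsilon/4}$, some candidate of value at least $a$ has multiplier above $x$, and no candidate has multiplier above $(1+\varepsilon)x$. The returned set then has value at least $a/(1+\varepsilon)\ge(1-1/e-5\varepsilon)\mathrm{OPT}$. ∎

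### 4.2 Algorithmic results for large cardinalities

**Theorem 4.3.** *Assume (1). Algorithm 3 makes $O(nr^\alpha\varepsilon^{-9}\log^7n)$ queries and returns a $(1-1/e-11\varepsilon)$-approximation for Problem 2.3 with probability $1-O(n^{-2})$. With $\alpha=1$, this holds for every $\mathcal D$ of positive mean and finite variance.*

#### 4.2.1 Notation and facts for Theorem 4.3

We use the notation of Section 3 and work with the resampling oracle. Persistence is handled in Section 4.2.3. Let $M$ be the maximum of $K$ independent multipliers.

**Lemma 4.4 (Concentration of the maximum).** *We have $\mathrm{Var}(M)\le v\,(\mathbb EM)^2$ for the following choices:*

- *type A: $K=O(\log r)$ and $v=O(1/r)$;*
- *type B: $K=\lceil\sqrt r\rceil$ and $v=O(1/r)$;*
- *any $\mathcal D$ of positive mean and finite variance, including type C: $K=1$ and $v=O(1)$.*

*Proof.* Always $\mathbb EM\ge\mathbb E\xi>0$, and the last case is immediate. If $b$ is an atom of mass $a$, take $K=\lceil a^{-1}\ln r\rceil$. Then $\mathbb E(b-M)^2\le b^2(1-a)^K\le b^2/r$.

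For type B there is $a>0$ with $\mathbb P[\xi>b-\delta]\ge a\delta$ for all $\delta\in(0,b]$. Hence
$$\mathbb E(b-M)^2\le\int_0^\infty2\delta e^{-aK\delta}\,d\delta=\frac2{(aK)^2}.\qquad∎$$

Rescale $f$ and $\xi$ by reciprocal factors so that $\mathbb EM=1$. Let $\eta=12\ln n/|B|$. Since $K\le2\sqrt r$, assumption (1) gives $K\eta\le\varepsilon$.

Let $R_1,\dots,R_K$ be independent subsets of $B$, each containing every element independently with probability $\eta$, and let $R=\bigcup_jR_j$. For $S\subseteq N'$ define
$$Y(S)=\max_{j\le K}\tilde f\big(S\cup(B\setminus R_j)\big),\qquad g(S)=\mathbb E\,Y(S),\qquad\psi(S)=\mathbb E f\big(S\cup(B\setminus R)\big).$$
We call $Y(S)$ an *observation*. It costs $K$ queries and always uses new sets $R_j$. The function $\psi$ is nonnegative, monotone and submodular.

**Lemma 4.5 (Properties of the surrogate).** *Let $\nu=2v+2(1+v)\eta$. For all $S\subseteq N'$ and $e\in N'$:*

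1. $\varphi(S)-\varepsilon\mathrm{OPT}\le\psi(S)\le\varphi(S)$;
2. $(1-\eta)\varphi(S)\le g(S)\le\varphi(S)$ *and* $\mathbb E(Y(S)-\varphi(S))^2\le\nu\varphi(S)^2$;
3. $(1-\varepsilon)\varphi(e\mid S)\le g(e\mid S)\le\psi(e\mid S)$.

*Proof.* Let $T\subseteq B$ be random and contain each element with probability at most $\pi$. Order $B$, and write $f(B)$ as the sum of its successive marginals. By submodularity, $f(B\setminus T)$ is at least the sum of those belonging to elements outside $T$. Using submodularity once more,
$$\mathbb E\big[\varphi(S)-f(S\cup(B\setminus T))\big]\le\mathbb E\big[f(B)-f(B\setminus T)\big]\le\pi f(B). \tag{4}$$
Taking $T=R$ and $\pi=K\eta\le\varepsilon$ proves part 1.

For part 2, let $\xi_1,\dots,\xi_K$ be the multipliers in $Y(S)$, and let $i$ be the first index with $\xi_i=M$. Put $\Lambda=\varphi(S)-f(S\cup(B\setminus R_i))$. Then
$$M(\varphi(S)-\Lambda)\le Y(S)\le M\varphi(S).$$
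The sets $R_j$ are i.i.d. and independent of the multipliers, so $\Lambda$ is independent of $M$. Also $0\le\Lambda\le\varphi(S)$, and $\mathbb E\Lambda\le\eta\varphi(S)$ by (4). Taking expectations gives the bounds on $g$. The second-moment bound follows from
$$(Y(S)-\varphi(S))^2\le2(M-1)^2\varphi(S)^2+2M^2\Lambda^2 .$$

Part 3 concerns only expectations, so we may couple $Y(S)$ and $Y(S+e)$ by using the same $\xi_j$ and $R_j$. Then
$$Y(S+e)-Y(S)\le\max_j\xi_jf\big(e\mid S\cup(B\setminus R_j)\big)\le M f\big(e\mid S\cup(B\setminus R)\big).$$
The right side has expectation $\psi(e\mid S)$.

For the other direction, let $j^*$ attain the maximum in $Y(S)$. Then
$$Y(S+e)-Y(S)\ge\xi_{j^*}f\big(e\mid S\cup(B\setminus R_{j^*})\big)\ge\xi_{j^*}\varphi(e\mid S).$$
If $\varphi(S)>0$, then $\xi_{j^*}\ge Y(S)/\varphi(S)$, so $\mathbb E\xi_{j^*}\ge1-\eta\ge1-\varepsilon$ by part 2. If $\varphi(S)=0$, every index attains the maximum, and the choice $j^*=i$ gives $\mathbb E\xi_{j^*}=1$. ∎

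**Lemma 4.6 (Estimating all marginals at once).** *There is a marginal estimator that uses $O\big(n\varepsilon^{-2}(1+\nu r^2/m)\log n\big)$ observations per call.*

*Proof.* Draw independent probes $A,A'$ and make the two observations $Y(S\cup A)$ and $Y(S\cup A')$. From this single pair, form for every $e\in N'$
$$Z_e=\frac{\mathbf 1[e\in A]}p\,\big(Y(S\cup A)-Y(S\cup A')\big).$$
A probe conditioned to contain $e$ has the law of $A+e$. Therefore $\mathbb EZ_e=\mathbb E_A\,g(e\mid S\cup A)$. By Lemma 4.5(3) and submodularity of $\psi$,
$$(1-\varepsilon)\,\mathbb E_A\,\varphi(e\mid S\cup A)\le\mathbb EZ_e\le\psi(e\mid S). \tag{5}$$

Let $(S,\theta)$ be regular, and write $U=S\cup A$ and $U'=S\cup A'$. Then $\mathbb EZ_e^2=p^{-1}\mathbb E(Y(U+e)-Y(U'))^2$. Split this difference as
$$\big[Y(U+e)-\varphi(U+e)\big]+\varphi(e\mid U)+\big[\varphi(U)-\varphi(U')\big]+\big[\varphi(U')-Y(U')\big].$$

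- By subadditivity, $\varphi(U+e)\le(3+|A|/r)\mathrm{OPT}$. Also $\mathbb E|A|^2\le m^2+m\le2r^2$. So by Lemma 4.5(2), the first and last terms have second moment $O(\nu\mathrm{OPT}^2)$.
- The second term lies in $[0,\theta]$.
- Changing the membership of one element in $A$ changes $\varphi(U)$ by at most $\theta$. The Efron–Stein inequality gives $\mathrm{Var}\,\varphi(U)\le np\theta^2=m\theta^2$. So the third term has second moment at most $2m\theta^2$.

Since $\mathrm{OPT}\le3r\theta$, we obtain $\mathbb EZ_e^2=O\big(n\theta^2(1+\nu r^2/m)\big)$.

Repeat the experiment independently, and let $\hat c_e$ be the median of means of the copies of $Z_e$. By Fact 2.4, the stated number of observations gives $|\hat c_e-\mathbb EZ_e|\le\varepsilon\theta$ with probability $1-n^{-4}$. This number depends on neither $\theta$ nor $\mathrm{OPT}$. A union bound over $e$, together with (5), gives (2). Lemma 4.5(1) supplies the remaining condition on $\psi$. ∎

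#### 4.2.2 Algorithm for Theorem 4.3

**Algorithm 3: Noisy threshold filtering.**

1. Choose $K$ as in Lemma 4.4.
2. Let $\theta_0$ be twice the median of means of $\Theta(\log n)$ observations $Y(N')$.
3. Run Algorithm 1 with $\theta_0$ and the estimator of Lemma 4.6.

#### 4.2.3 Proof of Theorem 4.3

**Query complexity.** There are at most $r/m=O(\varepsilon^{-3}\log^2n)$ calls, and $\nu r=O(rv+\varepsilon^{-1}\log n)$. The number of queries is therefore
$$Q=O\big(nK\,(rv+\varepsilon^{-1}\log n)\,\varepsilon^{-8}\log^5n\big).$$
By Lemma 4.4, this is $O(nr^\alpha\varepsilon^{-9}\log^7n)$ in all three cases.

**Approximation ratio and success probability.** By (1), $\varepsilon^{-9}\ln^7n\le(n/C)^{7/3}$, so $Q\le n^5$. The intersection of a query with $B$ is $B\setminus R_j$ for a newly drawn $R_j$. Since $\eta\le1/2$, the query equals any given set with probability at most $(1-\eta)^{|B|}\le n^{-12}$. By Lemma 2.5, using the resampling oracle costs at most $n^{-2}$ in probability.

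We have $\varphi(N')=f(N)$ and $\nu=O(1)$. So Lemma 4.5(2) and Fact 2.4, with accuracy $f(N)/4$, give $f(N)\le\theta_0\le3f(N)$ with probability $1-n^{-2}$. Now apply Theorem 3.2. ∎

## 5 Our lower bounds for cardinality constraints

Write $t\mathcal D$ for the law of $t\xi$.

**Theorem 5.1.** *Fix $\mathcal D$ and $\rho\in(0,1]$. There is $c>0$ such that the following holds for large $n$ and $1\le r\le cn$. Suppose an algorithm makes at most $Q$ noisy queries to arbitrary sets and, for every monotone submodular $f$, returns a feasible set of expected value at least $\rho\,\mathrm{OPT}$. Then:*

- *(a) $Q=\Omega(n/\log n)$.*
- *(b) If $\ln\xi$ has a density of bounded variation on $\mathbb R$, then $Q=\Omega(n\sqrt r/\log^{3/2}n)$.*
- *(c) If $\mathrm{KL}(\mathcal D\,\|\,(1+\delta)\mathcal D)\le I\delta^2$ for a constant $I$ and all $\delta\ge0$, then $Q=\Omega(nr)$.*

Part (b) applies to the uniform distribution on any interval $[a,b]$ with $0\le a<b$. Part (c) applies to the exponential distribution, whose divergence is $\ln(1+\delta)-\delta/(1+\delta)\le\delta^2$. An algorithm that attains a constant ratio with constant probability also attains one in expectation, so Theorem 1.2 follows.

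### 5.1 Notation and facts for Theorem 5.1

We may assume that no query is repeated. Let $q=\lceil6/\rho\rceil$. For a vector $w$, write $w(S)=\sum_{e\in S}w_e$. For $w\in[0,1]^N$, define $f_w(\varnothing)=0$ and
$$f_w(S)=\min\Big\{r,\ \frac{r+|S|}q+w(S)\Big\}\qquad(S\ne\varnothing).$$
This is a truncated sum of monotone submodular functions, so it is monotone and submodular. It is at least $r/q$ on nonempty sets, and it equals $r$ when $|S|\ge qr$. Call a query *informative* if $0<|S|<qr$. The values of all other queries do not depend on $w$.

**Lemma 5.2 (A planted element is found).** *Let $w$ be random, equal to $1$ on an $r$-element set $O$ and at most $1/q$ elsewhere. Let $e^*$ be uniform in $O$ given $w$. When the algorithm is run on $f_w$, its output contains $e^*$ with probability at least $\rho/2$.*

*Proof.* Here $\mathrm{OPT}=r$, and every feasible $S$ has $f_w(S)\le3r/q+|S\cap O|$. So the output contains at least $\rho r/2$ elements of $O$ in expectation. Given $w$, the output is independent of $e^*$. ∎

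**Fact 5.3 (Multiparty unique disjointness [5]).** *Fix $q\ge2$. Each of $q$ players holds a subset of a $u$-element universe. The subsets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. Any public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(u)$ bits.*

The next lemma is the main step. It shows that a noisy query can cost much less than one bit.

**Lemma 5.4 (Compressing noisy queries).** *Let player $i$ hold $x_i\in\{0,1\}^N$, and let $w=\frac1q\sum_ix_i$. Suppose $\ln\xi$ has a density $\lambda$ of total variation $V$, and $Q\le n^2$. For every $\Gamma>0$, the players can sample a run of the algorithm on $f_w$, with exactly the right distribution, using an expected*
$$O(\log n)\cdot\Big(1+\frac{nr}{\Gamma^2}+\frac{QV\Gamma}r\Big)$$
*bits. The implied constant depends only on $q$.*

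*Proof.* Queries that are not informative are answered from public coins. We first describe how to treat informative queries one at a time, and then how to implement this cheaply.

*Predictions.* The players maintain public vectors $\hat x_1,\dots,\hat x_q\in\mathbb R^N$, initially zero. Player $i$ *objects* to the current query $S$ if $|x_i(S)-\hat x_i(S)|>\Gamma$. The first objecting player announces the sign $s$ of $x_i(S)-\hat x_i(S)$, and everyone updates
$$\hat x_i\leftarrow\hat x_i+s\,\frac{\Gamma}{qr}\,\mathbf 1_S .$$
This is repeated until nobody objects. Each update decreases $\|x_i-\hat x_i\|_2^2$ by at least
$$\frac{2\Gamma^2}{qr}-\frac{\Gamma^2|S|}{(qr)^2}\ge\frac{\Gamma^2}{qr}.$$
Initially $\|x_i\|_2^2\le n$. So the whole run has at most $q^2nr/\Gamma^2$ updates.

*Answers.* When nobody objects, $w(S)$ is publicly known to within $\Gamma$. Since $f_w(S)\ge r/q$, the number $z=\ln f_w(S)$ lies in a publicly known interval $[z_0,z_0+\delta]$, where $\delta=2q\Gamma/r$. Define
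$$\lambda_0(y)=\inf_{0\le t\le\delta}\lambda(y-t),\qquad\omega=1-\int\lambda_0 .$$
The difference $\lambda(y)-\lambda_0(y)$ is at most the variation of $\lambda$ on $[y-\delta,y]$. Integrating over $y$ gives $\omega\le V\delta$.

The logarithm of the answer must have density $\lambda(y-z)$, which dominates $\lambda_0(y-z_0)$. The players toss a public coin.

- With probability $1-\omega$, they sample the logarithm from the density proportional to $\lambda_0(y-z_0)$. This needs no communication.
- With probability $\omega$, there is a *disclosure*. Every player writes $x_i(S)$, which reveals $z$. They then sample from the density proportional to $\lambda(y-z)-\lambda_0(y-z_0)$.

The answer has the correct conditional law, and the expected number of disclosures is at most $Q\omega$.

*Implementation.* The players cannot afford to report at every query that they have no objection. Fix the public randomness of each query number in advance. From any state, everyone can compute how the run would continue if nobody objected, up to and including the next query that calls for a disclosure, or up to the end.

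Each player writes the number of the first query in this stretch to which they object, with the sign, or writes "none". The run advances to the earliest objection, and one update is made. If there is none, it advances to the disclosure and performs it, or it terminates.

For all inputs and coins, this produces the same run as the sequential description. Each exchange costs $O(\log n)$ bits and ends in an update, a disclosure or termination. The bound follows. ∎

### 5.2 Proof of Theorem 5.1

**Parts (a) and (b).** Suppose that, for all inputs $x_1,\dots,x_q$, the players can simulate the algorithm on $f_w$ with $W$ bits in expectation. We show that $W=\Omega(n)$.

Take an instance of Fact 5.3 on $n-r+1$ elements. Add the same $r-1$ new elements to every player's set. Map the enlarged universe to $N$ by a public uniformly random bijection, and let $x_i$ be the resulting indicator vectors.

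After the simulation, players 1 and 2 write their bits on the output set, which takes at most $2r$ bits. They declare an intersection if the output contains an element that both hold and that is not one of the added elements.

On disjoint inputs they never declare an intersection. On intersecting inputs, $w$ has the form in Lemma 5.2. Given $w$, the image of the original common element is uniform among the $r$ elements of weight one. So it is found with probability at least $\rho/2$.

Repeat $\lceil6/\rho\rceil$ times, and abort once the communication exceeds $10\lceil6/\rho\rceil(W+2r)$ bits. The error is at most $e^{-3}+1/10<1/3$. Fact 5.3 gives $W+2r\ge c'n$ for some $c'>0$ depending only on $\rho$. Taking $c\le c'/4$ yields $W\ge c'n/2$.

For (a), disclose every query and draw the multipliers from public coins. Then $W=O(Q\log n)$.

For (b), we may assume $Q\le n^2$. Apply Lemma 5.4 with $\Gamma=C'\sqrt{r\ln n}$ to get
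$$\frac{c'n}2\le O(\log n)+O\Big(\frac n{C'^2}\Big)+O\Big(\frac{QVC'\log^{3/2}n}{\sqrt r}\Big).$$
For a large constant $C'$ and large $n$, the first two terms sum to at most $c'n/4$. This proves (b).

**Part (c).** Choose a uniformly random set $O'$ of size $r-1$ and a uniformly random $e^*\notin O'$. Let $\mathbb P_T$ be the law of the algorithm's coins and answers when $w=\mathbf 1_T$.

Adding $e^*$ to $O'$ affects only informative queries that contain $e^*$. It multiplies their values by a factor in $[1,1+q/r]$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{O'}\,\|\,\mathbb P_{O'+e^*})\le\frac{Iq^2}{r^2}\;\mathbb E_{O'}\big[\#\{\text{informative queries containing }e^*\}\big].$$
The informative queries have total size at most $Qqr$, and $\mathbb P_{O'}$ does not depend on $e^*$. So the average of this divergence over $e^*$ is at most $Iq^3Q/(r(n-r))$.

Under $\mathbb P_{O'}$, the output contains the random element $e^*$ with probability at most $r/(n-r)$. Lemma 5.2, Pinsker's inequality and Jensen's inequality give
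$$\frac\rho2\le\frac r{n-r}+\sqrt{\frac{Iq^3Q}{2r(n-r)}} .$$
For small $c$, the first term on the right is at most $\rho/4$. Hence $Q=\Omega(nr)$. ∎

## 6 Discussions

Other exponents occur outside the class of Definition 2.2. Let $\xi$ have density $\beta(1-x)^{\beta-1}$ on $[0,1)$, where $0<\beta<1$. Then
$$\mathbb E(1-M)^2\le\int_0^\infty2\delta e^{-K\delta^\beta}d\delta=O(K^{-2/\beta}),$$
so Section 4.2 applies with $K=\lceil r^{\beta/2}\rceil$ and $v=O(1/r)$. Section 4.1 applies because the noise is bounded. The density of $\ln\xi$ increases on $(-\infty,0)$, so in Lemma 5.4 we get $\omega=\mathbb P[\ln\xi>-\delta]\le\delta^\beta$. The query complexity for fixed $\varepsilon$ is therefore $\tilde\Theta(nr^{\beta/2})$.

Our results have three limitations. First, the bounds are tight in $n$ and $r$ up to logarithms, but their dependence on $1/\varepsilon$ is a higher power than in [12]. Second, the lower bounds for types B and C need the regularity conditions of Theorem 5.1. They determine the worst case of each type, and an irregular member of a type may be easier. Third, a uniform probe can be far from independent in a matroid, so our algorithm covers only cardinality constraints.

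## 7 Conclusions

For fixed accuracy, we determined up to logarithmic factors the query complexity of cardinality-constrained monotone submodular maximization under persistent noise. Two-point noise costs only logarithmic factors over exact values, uniform noise costs a factor $\sqrt r$, and exponential noise costs a factor $r$.

In each case, the answer is about $n$ times the number of independent samples needed to detect a relative change of $1/\sqrt r$ in a value. It would be interesting to know how generally this rule holds, and whether the same bounds can be reached under matroid and knapsack constraints.
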